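# Existence and Nonexistence of Pareto Subgradients of Cone-Convex Maps on $L^p$ Spaces

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

If the ordering cone has a base, every continuous cone-convex map between Banach spaces has Pareto subgradients of rank at most one. We study cones without a base, allowing all bounded operators as subgradients. Let $1\le p<\infty$ and let $\mu$ be $\sigma$-finite. We prove that all continuous convex maps from $L^p(\mu)$ into Banach spaces with closed normal cones have Pareto subgradients if and only if $p=2$ or $L^p(\mu)$ is separable. Otherwise some Lipschitz sublinear map has no Pareto subgradient at any point. For $1<p<\infty$ the classification extends to arbitrary measures. When all closed pointed cones are admitted, a weakly compactly generated domain guarantees existence exactly when it is separable.

**Keywords:** Cone-convex map; Pareto efficiency; Subgradient; Base of a cone; Normal cone.

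**MR Subject Classification:** 90C29, 90C48, 46B26, 46B40.

## 1. INTRODUCTION

A continuous convex real function has a subgradient at every point. For vector-valued maps the corresponding statement depends on the notion of minimality. Strong subgradients, which are linear minorants, exist under completeness or compactness assumptions on the order; see Valadier [1], Zowe [2] and Borwein [3]. They do not exist in general [4]. Weak subgradients in the sense of Tanino [5] exist whenever the cone has interior points. The Pareto subgradients of Tanino and Sawaragi [6] lie between the two and correspond to efficiency itself; their calculus is developed in [7]. Yu [8] introduced cone-Henig subgradients, which are linear functionals. Multiplied by the chosen positive direction, they give Pareto subgradients of rank at most one. His theory assumes that the cone has a base.

We ask whether existence survives without a base if Henig efficiency is relaxed to Pareto efficiency and functionals are replaced by operators. We know of no published example of a continuous convex map between Banach spaces without Pareto subgradients. We construct such maps and show that their occurrence depends on the geometry of the domain. For normal cones, $1\le p<\infty$ and a nonseparable probability measure $\mu$, existence always holds on $L^p(\mu)$ exactly when $p=2$.

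The counterexamples use three ideas from Banach space theory: the nonlinear lifting of Aharoni and Lindenstrauss [9], the use of weakly compact sets to exclude linear liftings, as in Godefroy and Kalton [10], and the embedding of $\ell^r$ in a sum of two Lebesgue spaces, which goes back to Rosenthal [11].

Section 2 contains the tools and a theorem on linear problems that remain without efficient points under every perturbation defined on the whole space. Section 3 proves an existence theorem, a nonexistence theorem and the resulting classification (Theorem 3.3). It then treats non-normal cones and lattice cones.

## 2. PARETO EFFICIENCY

All spaces are real Banach spaces, and *operator* means bounded linear operator. An *ordering cone* is a closed pointed convex cone $D\subset Y$. We write $y\le y'$ if $y'-y\in D$, and $y<y'$ if also $y\ne y'$. A point $\bar y\in C\subset Y$ is *Pareto efficient* if no $y\in C$ satisfies $y<\bar y$. The dual cone is
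$$D^+=\{\psi\in Y^*:\psi\ge0\text{ on }D\}.$$
A cone $D\neq\{0\}$ has a *base* exactly when some $\psi\in D^+$ is positive on $D\setminus\{0\}$. It is *normal* if there is $N$ such that $0\le y\le y'$ implies $\|y\|\le N\|y'\|$.

For $G\subset X^*$, let $G_\perp=\bigcap_{g\in G}\ker g$. The operator $x\mapsto\varphi(x)y$ is denoted by $\varphi\otimes y$, and $p'$ is the exponent conjugate to $p$. A space is *weakly compactly generated* (WCG) if it is the closed span of a weakly compact set. Reflexive spaces are WCG, and so is $L^1(\mu)$ for $\sigma$-finite $\mu$.

**Lemma 2.1** (Krein; see [12, Ch. V]). If $D$ is normal, there is $N$ such that every $\chi\in Y^*$ equals $\psi_1-\psi_2$ with $\psi_i\in D^+$ and $\|\psi_i\|\le N\|\chi\|$.

**Lemma 2.2** (see [13] and [14, Ch. 13]). Let $X$ be WCG.

(a) There is an injective operator from $X$ into some $c_0(\Delta)$.

(b) There is a biorthogonal system $(x_\delta,x_\delta^*)_{\delta\in\Delta}$ such that the $x_\delta$ span a dense subspace and each $\varphi\in X^*$ is nonzero on only countably many $x_\delta$.

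(c) For each countable $G\subset X^*$ there is a bounded projection $Q$ with separable range and $\ker Q\subset G_\perp$.

Give the set $2^\Delta$ of subsets of $\Delta$ its compact product topology. Following the idea of [9], put
$$M(v)(A)=\sup_{\delta\in A}\max\{v_\delta,0\},\qquad v\in c_0(\Delta),\ A\subset\Delta,$$
where $\sup\emptyset=0$.

**Lemma 2.3.** (a) The map $M:c_0(\Delta)\to C(2^\Delta)$ is $1$-Lipschitz and pointwise sublinear, and
$$M(v)(\{\delta\})-M(-v)(\{\delta\})=v_\delta. \tag{2.1}$$

(b) If $X$ is WCG and $T:X\to C(2^\Delta)$ is an operator, then $\ker T=G_\perp$ for some countable $G\subset X^*$.

**Proof.** (a) The function $M(v)$ is continuous for finitely supported $v$, and hence for all $v$ by uniform approximation. The other assertions are immediate.

(b) Let $j:C(2^\Delta)\to L^2(2^\Delta)$ be the inclusion for the product measure. It is injective. By dominated convergence and the Eberlein–Šmulian theorem, it sends weakly compact sets to norm compact sets. Thus $jT$ has separable range, and $\ker T=\ker jT$. ∎

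In the next theorem $\ell^s(\omega_1)$ carries its coordinatewise order.

**Theorem 2.1.** Let $X_0$ be reflexive, and suppose that $X_0^*$ contains an isomorphic copy of $\ell^a(\omega_1)\oplus\ell^b(\omega_1)$, where $1<a<b<\infty$. Then there are $s\in(1,\infty)$, a closed subspace $E\subset X_0$ and an operator $S:E\to\ell^s(\omega_1)$ with the following property. For every operator $T:X_0\to\ell^s(\omega_1)$ and every countable $G\subset X_0^*$, some $h\in E\cap G_\perp$ satisfies $Sh<Th$.

**Proof.** Fix $r\in(a,b)$, and put $s=r'$ and $\Gamma=\omega_1$.

*Step 1: Construction of $E$ and $S$.* Let $\nu$ give mass $2^{-n}$ to each point $(\gamma,n)$ of $\Gamma\times\{0,1,\dots\}$. Identify the given subspace of $X_0^*$ with $V=L^a(\nu)\oplus L^b(\nu)$, and let
$$N=\{(v,w)\in V:v+w=0\}.$$
Then $V/N=L^a(\nu)+L^b(\nu)$. Its norm is equivalent to the Orlicz gauge associated with $\Phi(t)=\min\{t^a,t^b\}$. For $0<t\le1$ and $\tau_n=t2^{n/r}$,
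$$\sum_{n\ge0}2^{-n}\Phi(\tau_n)=t^r\sum_{n\ge0}\min\{\tau_n^{a-r},\tau_n^{b-r}\}.$$
The last sum lies between two positive constants independent of $t$. Indeed, its terms decay geometrically away from $\tau_n\approx1$, and some $\tau_n$ lies in $(2^{-1/r},1]$. Hence $c\mapsto(c_\gamma2^{n/r})_{\gamma,n}$ defines an isomorphic embedding
$$\iota:\ell^r(\Gamma)\to V/N\subset X_0^*/N.$$
Put $E=N_\perp$. By reflexivity, $E^*=X_0^*/N$, and $\iota=S^*$ for an operator $S:E\to\ell^s(\Gamma)$.

*Step 2: Given $T$, put $A=S-T|_E$. Then $A^*$ is bounded below on $\ell^r(\Gamma\setminus F)$ for some finite $F$.* We have $A^*=\iota-\pi T^*$, where $\pi:X_0^*\to X_0^*/N$ is the quotient map. If the claim fails, there are unit vectors $c_k$ with disjoint finite supports and $\|A^*c_k\|<2^{-k}$. Since $N\subset V$, we can choose $v_k\in V$ with
$$\pi v_k=\iota c_k,\qquad \|v_k-T^*c_k\|<2^{-k}.$$
The assignment $c_k\mapsto v_k$ therefore extends to an operator $L$ from $\overline{\operatorname{span}}\{c_k\}\cong\ell^r$ into $V$. Since $\pi L=\iota$, it is an isomorphic embedding. But both components of $L$ are strictly singular, because $r\notin\{a,b\}$ (see [15, Ch. 2]). So $L$ is strictly singular, a contradiction.

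*Step 3: Choice of $h$.* By Step 2 there is a bounded family $(x_\gamma)_{\gamma\notin F}$ in $E$ such that $Ax_\gamma$ agrees outside $F$ with the unit vector $e_\gamma$. Restrict $G$ to $E$ and add to it the functionals $x\mapsto(Ax)_\gamma$, $\gamma\in F$.

The space $\mathbb R^G$ is second countable and $\Gamma$ is uncountable. So there are an index $\gamma$ and distinct indices $\gamma_n$ such that $g(x_{\gamma_n})\to g(x_\gamma)$ for all $g\in G$. Let $x\in E$ be a weak cluster point of $(x_{\gamma_n})$. Then $Ax$ vanishes outside $F$. Consequently $h=x-x_\gamma$ belongs to $G_\perp$, and $Ah=-e_\gamma<0$. ∎

## 3. PARETO EFFICIENT SUBDIFFERENTIAL

Convexity and sublinearity of maps into $Y$ refer to the order given by $D$.

**Definition 3.1** (see [6, 7]). An operator $T:X\to Y$ is a *Pareto subgradient* of $f:X\to Y$ at $\bar x$ if $f(\bar x)-T\bar x$ is a Pareto efficient point of $(f-T)(X)$. The set of these operators is denoted by $\partial_Pf(\bar x)$.

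Part (1) below is the usual scalarization argument; compare [8, Theorem 3.3].

**Proposition 3.1.**

(1) If $D$ has a base or $X$ is separable, every continuous convex $f:X\to Y$ has a Pareto subgradient of rank at most one at every point.

(2) If $D\ne\{0\}$ and the identity of $Y$ has a Pareto subgradient of rank at most one, then $D$ has a base.

(3) If $P$ is sublinear and $P(h)<Th$ for some $h$, then $T\notin\partial_PP(\bar x)$ for every $\bar x$.

**Proof.** (1) Let $\psi$ be positive on $D\setminus\{0\}$. Choose $d\in D$ with $\psi(d)=1$ and $\varphi\in\partial(\psi\circ f)(\bar x)$. Then $\bar x$ minimizes $\psi\circ(f-\varphi\otimes d)$, so $\varphi\otimes d\in\partial_Pf(\bar x)$.

If $X$ is separable, replace $Y$ by the separable space $Y_0=\overline{\operatorname{span}}\,f(X)$ and $D$ by $D\cap Y_0$. If this cone is trivial, take $T=0$. Otherwise use $\psi=\sum2^{-n}\psi_n$, where $(\psi_n)$ is weak\* dense in the positive part of the dual unit ball.

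(2) If $\varphi\otimes d$ is such a subgradient, then $\ker\varphi\cap D=\{0\}$. Hence $\varphi$ has constant nonzero sign on the convex set $D\setminus\{0\}$.

(3) We have $(P-T)(\bar x+h)\le(P-T)(\bar x)+(P-T)(h)<(P-T)(\bar x)$. ∎

**Theorem 3.1.** Let $1<p<\infty$, and let $X=(\bigoplus_{i\in I}X_i)_{\ell^p}$, where $I$ is any set and each $X_i$ is separable and reflexive. Let $D\subset Y$ be a normal ordering cone, and let $f:X\to Y$ be continuous and convex. Then $\partial_Pf(\bar x)\ne\emptyset$ for every $\bar x\in X$.

**Proof.** We may assume that $\bar x=0$ and $f(0)=0$. We must find $T$ such that $f(x)\le Tx$ implies $f(x)=Tx$. Put
$$\Lambda=\{(\psi,\varphi)\in D^+\times X^*:\varphi\le\psi\circ f\text{ on }X\}.$$
This is a weak\* closed convex cone, and every $\psi\in D^+$ occurs in it. Since $f$ is bounded near $0$, there is $K$ with $\|\varphi\|\le K\|\psi\|$ on $\Lambda$. By Lemma 2.1, there is $C$ such that
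$$\|y\|\le C\sup\{|\psi(y)|:(\psi,\varphi)\in\Lambda,\ \|\varphi\|\le1\},\qquad y\in Y. \tag{3.1}$$

Elements of $X$ and $X^*$ have countable supports in $I$. For $B\subset I$, write $x_B$ and $\varphi_B$ for their restrictions to $B$, and $X_B$ for the space of vectors supported in $B$. Let $A,B\subset I$ be disjoint. An operator $T_B:X_B\to Y$ *clears $B$ after $A$* if, for every nonzero $x\in X_B$, there is $(\psi,\varphi)\in\Lambda$ with
$$\operatorname{supp}\varphi\subset A\cup B,\qquad \varphi(x)>\psi(T_Bx). \tag{3.2}$$

*Step 1: The theorem holds if $Y$ is reflexive.* Here there is even a strong subgradient (cf. [2, 3]); we recall the argument. Applying the local Lipschitz estimate for real convex functions to the maps $\psi\circ f$, and using Lemma 2.1, we see that $f$ is Lipschitz near $0$.

Let $F\subset X$ be a finite-dimensional subspace. By Rademacher's theorem for reflexive ranges, $f|_F$ has uniformly bounded derivatives $T_n$ at some points $x_n\to0$. Convexity gives $T_nh\le f(x_n+h)-f(x_n)$ for $h\in F$. Take pointwise weak cluster points, first in $n$ and then along the directed family of subspaces $F$. This yields an operator $T\le f$.

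From now on $Y$ is not reflexive.

*Step 2: Every countable subset of $I$ lies in a countable set $B$ that some operator clears after $\emptyset$.* Choose $(\chi_0,\theta_0)\in\Lambda$ and $w_0\in Y$ with $\chi_0(w_0)=1$. We construct $(\chi_k,\theta_k)\in\Lambda-\Lambda$ and $w_k\in Y$, $k\ge1$, such that
$$\chi_k(w_j)=\delta_{jk}\quad(j,k\ge0),\qquad \|\theta_k\|\,\|w_k\|\le2^{-k}\quad(k\ge1).$$

At stage $k$, put $Y_k=\bigcap_{j<k}\ker\chi_j$. Consider the linear space of pairs $(\chi,\theta)\in\Lambda-\Lambda$ with $\chi(w_j)=0$ for $j<k$. By Lemma 2.1, the restrictions $\chi|_{Y_k}$ fill $Y_k^*$. Suppose that all these pairs satisfied $\|\chi|_{Y_k}\|\le2^k\|\theta\|$. Then $\theta\mapsto\chi|_{Y_k}$ would extend to an operator from a closed subspace of the reflexive space $X^*$ onto the nonreflexive space $Y_k^*$, which is impossible. A pair violating the inequality supplies $\chi_k$, $\theta_k$ and $w_k\in Y_k$.

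Write $(\chi_k,\theta_k)=a_k-b_k$ with $a_k,b_k\in\Lambda$. Choose $\varepsilon_k>0$ so small that
$$(\psi,\varphi)=(\chi_0,\theta_0)+\sum_{k\ge1}\varepsilon_k(a_k+b_k)$$
converges absolutely and $\psi(w_0)\ne0$. Then
$$(\psi,\varphi)\pm\varepsilon_k(\chi_k,\theta_k)\in\Lambda,\qquad k\ge1. \tag{3.3}$$
Let $B$ be countable and contain the given set, the support of $\theta_0$, and the supports of the second components of all $a_k$ and $b_k$. Choose functionals $g_k$ separating the points of $X_B$, with $\|g_k\|\,\|w_k\|\le2^{-k}$. On $X_B$ define
$$T'=\sum_{k\ge1}(\theta_k+g_k)\otimes w_k,\qquad T_B=T'+\frac{\varphi-\psi\circ T'}{\psi(w_0)}\otimes w_0.$$
Then $\psi\circ T_B=\varphi$ and $\chi_k\circ T_B=\theta_k+g_k$ for $k\ge1$. If $g_k(x)\ne0$, one of the two pairs in (3.3) satisfies (3.2). This proves Step 2.

Now choose $A^*\subset I$ of least cardinality $\kappa$ such that
$$x_{A^*}=0\ \text{ and }\ f(x)\le0\quad\Longrightarrow\quad f(x)=0. \tag{3.4}$$
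If $A^*$ is countable, apply Step 2 to it and put $Tx=T_Bx_B$. Then $f(x)\le Tx$ forces $x_B=0$ by (3.2), and (3.4) gives $f(x)=0=Tx$. So assume that $\kappa$ is uncountable.

*Step 3: If $|A|<\kappa$, there are a countable $B\subset I\setminus A$, vectors $u\in D$ and $z\in X_B$, and a pair $(\hat\psi,\hat\varphi)\in\Lambda$ such that*
$$0\le\psi(u)\le\min\{\|\varphi_B\|,\varphi(z)\}\quad\text{for all }(\psi,\varphi)\in\Lambda, \tag{3.5}$$
$$\hat\psi(u)=1,\qquad\|\hat\varphi_{I\setminus A}\|\le3,\qquad\operatorname{supp}\hat\varphi\subset A\cup B. \tag{3.6}$$

By minimality of $\kappa$, there is $x$ with $x_A=0$ and $v=-f(x)>0$. On $\Lambda$ we have $\psi(v)\le-\varphi(x)$. Some positive functional is nonzero at $v$, so
$$c=\inf\{\|\varphi_{I\setminus A}\|:(\psi,\varphi)\in\Lambda,\ \psi(v)=1\}$$
satisfies $1/\|x\|\le c<\infty$.

For each $n$, the pairs in $\Lambda$ with $\psi(v)=1$ and $\|\psi\|\le n$ form a weak\* compact set. It is covered by the weak\* open sets $\{\|\varphi_F\|>c/2\}$, where $F\subset I\setminus A$ is finite. Taking finite subcovers for all $n$, we obtain a countable $B\subset I\setminus A$ such that $\|\varphi_B\|>c/2$ whenever $(\psi,\varphi)\in\Lambda$ and $\psi(v)=1$.

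Put $u=cv/2$ and $z=-cx/2$. The definition of $c$ gives a pair with $\hat\psi(u)=1$ and $\|\hat\varphi_{I\setminus A}\|\le3$. Finally, add $\operatorname{supp}x$ and $\operatorname{supp}\hat\varphi\setminus A$ to $B$.

*Step 4: For each regular uncountable cardinal $\lambda\le\kappa$ there is a countable set $R_\lambda\subset I$ with the following property. If $R_\lambda\subset A$ and $|A|<\lambda$, then every countable subset of $I\setminus A$ lies in a countable $B\subset I\setminus A$ that is cleared after $A$ by an operator satisfying*
$$|\psi(T_Bx)|\le12\,\|\varphi_B\|\,\|x\|,\qquad(\psi,\varphi)\in\Lambda,\ x\in X_B. \tag{3.7}$$

For $\alpha<\lambda$, apply Step 3 recursively to $A_\alpha=\bigcup_{\beta<\alpha}B_\beta$. This gives $B_\alpha$, $u_\alpha$, $z_\alpha$ and $(\psi_\alpha,\varphi_\alpha)$. Choose finite sets $F_\alpha\subset A_\alpha$ with $\|(\varphi_\alpha)_{A_\alpha\setminus F_\alpha}\|\le1$.

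For limit $\alpha$, the set $F_\alpha$ lies in some $A_\beta$ with $\beta<\alpha$, and each $A_\beta$ has fewer than $\lambda$ finite subsets. By Fodor's lemma [16], there are a finite $F$ and a set $\Sigma\subset\lambda$ of cardinality $\lambda$ such that $F_\alpha=F$ on $\Sigma$. Thus
$$\|(\varphi_\alpha)_{I\setminus F}\|\le4,\qquad\alpha\in\Sigma.$$
The vectors $(\|\varphi_\alpha(i)\|)_{i\notin F}$, $\alpha\in\Sigma$, lie in a pointwise compact ball of $\ell^{p'}(I\setminus F)$. Hence there is a point $\rho$ each of whose pointwise neighborhoods contains these vectors for $\lambda$ many indices. Put $R_\lambda=F\cup\operatorname{supp}\rho$.

Let $A$ be as in the statement, and put $\vartheta_\alpha=(\varphi_\alpha)_{I\setminus A}$. Fewer than $\lambda$ of the disjoint sets $B_\alpha$ meet $A$. For every finite $H\subset I$ and $\varepsilon>0$, there are $\lambda$ many $\alpha\in\Sigma$ with $\|(\vartheta_\alpha)_H\|<\varepsilon$. We can therefore choose successively $\alpha_1<\alpha_2<\cdots$ in $\Sigma$ and disjoint finite sets $H_k$ such that, writing $k$ for the index $\alpha_k$,
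$$B_k\cap A=\emptyset,\qquad\|(\vartheta_k)_{I\setminus H_k}\|\le2^{-k},\qquad\sum_{j<k}|\vartheta_k(z_j)|\le2^{-k-1}.$$
Let $B\subset I\setminus A$ be countable and contain the prescribed set, all $B_k$, and the supports of all $\vartheta_k$. We define four operators.

- The operator $\Theta:X_B\to\ell^p$, $\Theta x=(\vartheta_k(x))_k$, has norm at most $5$, because $|\vartheta_k(x)|\le4\|x_{H_k}\|+2^{-k}\|x\|$.
- Choose $g_k$ in the unit ball of $X_B^*$ so that each $x\neq0$ has $g_k(x)>0$ for some $k$. The operator $G:X_B\to\ell^p$, $Gx=(2^{-k}g_k(x))_k$, has norm at most $1$.
- Put $Ua=\sum_ja_ju_j$. By (3.5) and Hölder's inequality, $|\psi(Ua)|\le\|\varphi_B\|\,\|a\|_p$ on $\Lambda$. By (3.1), $U$ defines an operator $\ell^p\to Y$.
- The matrix $L=(\psi_k(u_j))_{k,j}$ has diagonal entries $1$. By (3.5) and (3.6), its entries vanish for $j>k$ and lie in $[0,\vartheta_k(z_j)]$ for $j<k$. Its off-diagonal entries thus sum to at most $1/2$, so $\|L^{-1}\|\le2$ on $\ell^p$.

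The operator $T_B=UL^{-1}(\Theta-G)$ satisfies (3.7). Moreover,
$$\psi_k(T_Bx)=\varphi_k(x)-2^{-k}g_k(x),\qquad x\in X_B,$$
and $\operatorname{supp}\varphi_k\subset A\cup B$. Hence $T_B$ clears $B$ after $A$.

*Step 5: Construction of the subgradient.* We choose disjoint countable sets $C_\xi$, $\xi<\kappa$, covering $A^*$, and operators $T_\xi$ clearing $C_\xi$ after $\bigcup_{\eta<\xi}C_\eta$. We use Step 2 for $\xi=0$ and Step 4 for $\xi\ge1$. At stage $\xi$ we cover the $\xi$-th element of $A^*$.

We must ensure that Step 4 is always applicable. If $\kappa$ is regular, include $R_\kappa$ in $C_0$. If $\kappa$ is singular, choose an increasing cofinal sequence $(\lambda_\eta)_{\eta<\operatorname{cf}\kappa}$ of regular cardinals with $\lambda_0>\operatorname{cf}\kappa$, and also cover $R_{\lambda_\eta}$ at stage $\eta$. Step 4 then applies with $\lambda_0$ when $1\le\xi<\lambda_0$. At later stages it applies with any $\lambda_\eta>|\xi|$.

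Define
$$Tx=\sum_{\xi<\kappa}T_\xi x_{C_\xi}.$$
For finite $\Xi\subset[1,\kappa)$, (3.1), (3.7) and Hölder's inequality give
$$\Big\|\sum_{\xi\in\Xi}T_\xi x_{C_\xi}\Big\|\le12C\Big(\sum_{\xi\in\Xi}\|x_{C_\xi}\|^p\Big)^{1/p}.$$
So the series converges unconditionally and defines an operator.

Let $f(x)\le Tx$. Suppose that some $x_{C_\xi}$ is nonzero, and take the least such $\xi$. Choose $(\psi,\varphi)$ as in (3.2) for $x_{C_\xi}$. The earlier blocks of $x$ vanish, and (3.7) gives $\psi\circ T_\eta=0$ for $\eta>\xi$. Therefore
$$\psi(f(x))\ge\varphi(x)=\varphi(x_{C_\xi})>\psi(T_\xi x_{C_\xi})=\psi(Tx),$$
a contradiction. Thus $x_{A^*}=0$ and $Tx=0$. By (3.4), $f(x)=Tx$. ∎

The next theorem turns the linear obstruction of Theorem 2.1 into a convex map defined on the whole space.

**Theorem 3.2.** Let $X$ be WCG. Suppose that $X$ has a reflexive subspace whose dual contains an isomorphic copy of $\ell^a(\omega_1)\oplus\ell^b(\omega_1)$, where $1<a<b<\infty$. Then there are a Banach space $Y$, a normal ordering cone $D\subset Y$ with nonempty interior, and a Lipschitz sublinear map $P:X\to Y$ such that $\partial_PP(x)=\emptyset$ for all $x\in X$.

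**Proof.** Take $E$ and $S:E\to W=\ell^s(\omega_1)$ from Theorem 2.1. Let $W_+$ be the positive cone of $W$.

*Step 1: The ordered space.* Put
$$Z=(W\oplus_1X)/\{(Se,-e):e\in E\}.$$
The map $w\mapsto[w,0]$ embeds $W$ isomorphically in $Z$, and we identify $W$ with its image. The operator $\tilde Sx=[0,x]$ then extends $S$. The space $Z/W\cong X/E$ is WCG. By Lemma 2.2(a), there is an operator $J:Z\to c_0(\Delta)$ with $\ker J=W$.

Let $Y$ be the closed subspace of $Z\times C(2^\Delta)\times C(2^\Delta)\times\mathbb R$ consisting of all $(v,z,z',t)$ with
$$(Jv)_\delta=z(\{\delta\})-z'(\{\delta\}),\qquad\delta\in\Delta. \tag{3.8}$$
Put
$$D=\{(v,z,z',t)\in Y:\ z\ge0,\ z'\ge0,\ t\ge\operatorname{dist}(v,W_+)\}.$$
This is a closed convex cone with interior point $(0,1,1,1)$.

To check normality, let $N$ be a normality constant of $W_+$ in $Z$. If $t_i\ge\operatorname{dist}(v_i,W_+)$ for $i=1,2$, approximation by elements of $W_+$ gives
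$$\|v_1\|\le N(\|v_1+v_2\|+t_1+t_2)+t_1.$$
The other three coordinates are ordered pointwise. Hence $D$ is normal, and in particular pointed.

*Step 2: The map.* Define
$$P(x)=\big(\tilde Sx,\ M(J\tilde Sx),\ M(-J\tilde Sx),\ 0\big).$$
By (2.1), $P$ takes values in $Y$. By Lemma 2.3(a), it is Lipschitz and sublinear. For $h\in E$ we have $P(h)=(Sh,0,0,0)$.

*Step 3: No operator is a subgradient.* Let $T=(T_1,T_2,T_3,\tau):X\to Y$ be an operator. By Lemmas 2.3(b) and 2.2(c), there is a projection $Q$ with separable range such that $T_2$, $T_3$ and $\tau$ vanish on $\ker Q$. By (3.8), $T_1(\ker Q)\subset W$. Thus $T'=T_1(\mathrm{Id}-Q)$ maps $X$ into $W$.

Since $Q$ has separable range, $\ker Q=G_\perp$ for a countable $G$. Theorem 2.1 gives $h\in E\cap\ker Q$ with $Sh<T'h$. Therefore
$$P(h)=(Sh,0,0,0)<(T'h,0,0,0)=Th.$$
Proposition 3.1(3) completes the proof. ∎

Together, the two theorems give the main result.

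**Theorem 3.3.** Let $1<p<\infty$ and let $\mu$ be any measure, or let $p=1$ and let $\mu$ be $\sigma$-finite. The following are equivalent.

(1) Every continuous convex map from $L^p(\mu)$ into a Banach space with a normal ordering cone has a Pareto subgradient at every point.

(2) Every Lipschitz sublinear map from $L^p(\mu)$ into a Banach space whose ordering cone is normal and has nonempty interior has a Pareto subgradient at some point.

(3) Either $p=2$, or $L^p(\mu|_A)$ is separable for every set $A$ of finite measure.

For $\sigma$-finite $\mu$, condition (3) means that $p=2$ or $L^p(\mu)$ is separable.

**Proof.** Clearly (1) implies (2).

Assume (3). If $p=1$, the space is separable and Proposition 3.1(1) applies. If $p=2$, it is isometric to some $\ell^2(I)$. In the remaining cases, take a maximal family of sets $A_i$ of finite positive measure with pairwise null intersections. Then $L^p(\mu)$ is the $\ell^p$-sum of the separable reflexive spaces $L^p(\mu|_{A_i})$. So (1) follows from Theorem 3.1 whenever $p>1$.

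Suppose that (3) fails. By Maharam's theorem [17], some set of finite positive measure has, after normalization, the measure algebra of an uncountable power of $[0,1]$. Split it into two halves. For $1\le t<q<2$, take $\omega_1$ independent symmetric $q$-stable variables on one half and $\omega_1$ independent Gaussian variables on the other. They span a copy of $\ell^q(\omega_1)\oplus\ell^2(\omega_1)$ in $L^t(\mu)$; see [15, Ch. 6].

If $p<2$, take $t=p$. We obtain a reflexive subspace of $L^p(\mu)$ with dual $\ell^{q'}(\omega_1)\oplus\ell^2(\omega_1)$. If $p>2$, take $t=p'$. Then $L^p(\mu)$ is itself reflexive and its dual contains the required sum. In both cases Theorem 3.2 shows that (2) fails. ∎

The cones in [8] need not be normal. In that generality even Hilbert space does not guarantee existence.

**Theorem 3.4.** Let $X$ be WCG. Every continuous convex map from $X$ into a Banach space with an ordering cone has a Pareto subgradient at every point if and only if $X$ is separable. If $X$ is nonseparable, there are an ordering cone with nonempty interior and a Lipschitz sublinear map on $X$ with no Pareto subgradient at any point.

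**Proof.** The separable case is Proposition 3.1(1). Otherwise the system in Lemma 2.2(b) is uncountable. Normalize it so that $\|x_\delta^*\|=1$. Then $Jx=(x_\delta^*(x))_\delta$ defines an operator into $c_0(\Delta)$.

Let $Y=C(2^\Delta)^2$. For $y=(z,z')$, put $\ell_\delta(y)=z(\{\delta\})-z'(\{\delta\})$. Let $D$ consist of those $y$ for which
$$z\ge0,\qquad\ell_\delta(y)\ge0\quad(\delta\in\Delta),\qquad z'(F)+\sum_{\delta\in F}\ell_\delta(y)\ge0\quad(F\subset\Delta\text{ finite}).$$
This closed convex cone contains the nonempty open set $\{z>z'>0\text{ everywhere}\}$. It is pointed because the finite sets are dense in $2^\Delta$.

Put $P(x)=(M(Jx),M(-Jx))$. By (2.1), $\ell_\delta\circ P=x_\delta^*$. Each functional defining $D$ therefore has a sublinear composition with $P$, so $P$ is sublinear. Also $P(-x_\delta)=(0,\mathbf 1_{\{A:\,\delta\in A\}})$, and substitution in the inequalities shows that $P(-x_\delta)<0$.

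By Lemmas 2.3(b) and 2.2(b), every operator $T:X\to Y$ vanishes on some $x_\delta$. Now apply Proposition 3.1(3). ∎

Finally, for a suitable domain, the range can be a classical Banach lattice. Let $c(\Gamma)$ be the space of continuous functions on the one-point compactification of a discrete set $\Gamma$, ordered pointwise.

**Theorem 3.5.** There are a Banach space $X$, a set $\Gamma$ and a Lipschitz sublinear map $P:X\to c(\Gamma)$ with $\partial_PP(x)=\emptyset$ for all $x$.

**Proof.** Let $\Gamma$ be the edge set of the complete graph on $(2^{\aleph_0})^+$ vertices. Let $\Omega\subset2^\Gamma$ be the compact space of edge sets without cycles. For $e\in\Gamma$, let $\Omega_e$ be the clopen set of members of $\Omega$ containing $e$.

Every nonempty open subset of $\Omega$ meets all but finitely many $\Omega_e$. Indeed, a basic open set prescribes a finite forest and excludes finitely many edges. We may add any edge that is not excluded and has an endpoint outside that forest.

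Let $X$ be the space of bounded Borel functions on $\Omega$ with the supremum norm. Put
$$P(x)(e)=\inf\{t:\{x>t\}\cap\Omega_e\text{ is meager}\},$$
and define $m(x)$ in the same way with $\Omega$ in place of $\Omega_e$. Then $P(x)(e)\le m(x)$. If $t<m(x)$, the set $\{x>t\}$ is comeager in some nonempty open set, so $P(x)(e)\ge t$ for all but finitely many $e$. Hence $P(x)\in c(\Gamma)$. The map $P$ is $1$-Lipschitz and sublinear, and $P(-\mathbf 1_{\Omega_e})<0$.

Let $T:X\to c(\Gamma)$ be an operator. Along any sequence of distinct edges, its coordinate functionals converge weak\*. In the dual of a space of bounded measurable functions, weak\* convergent sequences converge weakly [18]. So these functionals form a relatively weakly compact set of finitely additive measures. By [19, IV.9.12], there is a finitely additive probability $\nu$ with respect to which they are all absolutely continuous.

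Suppose that $\nu(\Omega_e)>0$ for every $e$, and color $e$ by $\lceil1/\nu(\Omega_e)\rceil$. The Erdős–Rado theorem [16] gives an infinite complete subgraph of one color $n$. A forest on $k$ vertices has at most $k-1$ edges. Integrating this bound over $\Omega$ gives
$$\frac1n\binom k2\le k-1\qquad\text{for all }k,$$
which is impossible. Thus $T\mathbf 1_{\Omega_e}=0$ for some $e$, and Proposition 3.1(3) applies. ∎

## 4. CONCLUDING REMARKS

Each counterexample above has a closed pointed cone with nonempty interior. Regarded as a set-valued map, it is cone-convex and satisfies the continuity conditions $C_1$ and $C_3$ of [8]. The base assumption therefore cannot be removed from the existence theory for continuous convex maps, even after passing from Henig to Pareto efficiency and from functionals to operators. By Proposition 3.1, any such example needs a nonseparable domain.

For normal cones, the existence property is not preserved by direct sums of domains. If $1<a<b<\infty$, both $\ell^a(\omega_1)$ and $\ell^b(\omega_1)$ have it by Theorem 3.1, while their sum fails it by Theorem 3.2.

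We have not obtained an intrinsic description of all reflexive domains with this property. The cases of $L^\infty(\mu)$ and of $\ell^1(I)$ with $I$ uncountable are also left open.
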